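# Dimension-Free PAC-Bayesian Certificates for Treatment Rules Require Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian methods certify the value of a treatment rule drawn at random from a posterior, at a price that does not depend on the number of covariates. Applications replace the draw by a deterministic summary, and it has been open whether this can be done without losing the guarantee. We prove that it cannot. For linear rules with a standard Gaussian prior and any deterministic learner, there is a high-dimensional randomized trial in which the general Bayes posterior is certified to have value $3/4-o(1)$, while the learner's rule has value at most $1/2+o(1)$. Hence no deterministic algorithm that outputs a linear rule can improve the classical factor of two between the errors of a Gaussian Gibbs classifier and its mean. Our construction uses a dimension that is a tower function of the sample size $n$ in general, and $\exp\{O(n\log n)\}$ for continuous learners. Conversely, the order of the observations carries enough randomness to make the loss vanish whenever the log-dimension is $o(n\log n)$. For an arbitrary policy class, the worst-case loss is exponentially small if the VC dimension is finite, and equals one otherwise. We also obtain a learning problem on which a randomized learner has regret at most $30/\sqrt n$ and every deterministic learner has worst-case regret one.

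## 1 Introduction

### 1.1 Background

An individualized treatment rule assigns a treatment to each patient on the basis of covariates. Outcome weighted learning and empirical welfare maximization select such a rule from a prescribed class by optimizing an estimate of its value (Zhao et al., 2012; Kitagawa and Tetenov, 2018). The class often expresses a requirement on what may be deployed, such as a linear score.

Ishikawa and Tamano (2026) introduced PAC-Bayesian Reward-Certified Outcome Weighted Learning (PROWL). It attaches a finite-sample lower confidence bound to the latent value of the learned policy, even when rewards are observed through an optimistic proxy. The bound concerns a Gibbs policy $d_Q$, which draws a rule from a posterior $Q$. Their experiments deploy a deterministic summary $T(Q)$, namely a posterior mode or mean. They pose the control of the *derandomization regret* $V^*(d_Q)-V^*(T(Q))$ as an open problem.

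Examples against the mean or the mode would not settle this problem. A better summary could validate candidates on held-out patients, or seed a random number generator with a hash of the data. Since the sample is itself random, one might expect some such device always to work.

We show that every such device fails in sufficiently high dimension. The paper makes four contributions.

1. For linear rules with a Gaussian prior, every deterministic learner can lose a constant amount of value against a posterior of bounded Kullback–Leibler divergence. The optimal inflation of the error is exactly two.
2. For continuous learners, a constant loss already occurs in dimension $\exp\{O(n\log n)\}$.
3. Below that scale, a deterministic learner based on the order of the sample has vanishing derandomization regret.
4. A policy class can be derandomized for every posterior if and only if its VC dimension is finite. Moreover, some problems are learnable with internal randomness and not learnable without it.

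### 1.2 Related Work

Two bodies of work are relevant: derandomization in PAC-Bayes theory, and the elimination of randomness from statistical procedures.

PAC-Bayes bounds originate with McAllester (1998). They transfer to the mean of a Gaussian posterior at the cost of a factor two (Langford and Shawe-Taylor, 2002). Refinements use disagreement or margins (Germain et al., 2015; Biggs and Guedj, 2022), or quadratic structure in the loss (Herceg, 2026). Disintegrated bounds certify a single posterior draw (Catoni, 2007; Blanchard and Fleuret, 2007; Viallard et al., 2024), so the procedure remains random. Livni and Moran (2020) exhibit an easily learned class that PAC-Bayes bounds cannot explain. Our separation runs in the opposite direction.

Dvoretzky et al. (1951) eliminate randomization for finitely many nonatomic laws; see Feinberg and Piunovskiy (2006) for the limits of exact elimination. In binary PAC learning, the examples can supply the learner's coins (Haussler et al., 1991). Deterministic predictors that leave the class can imitate stochastic classifiers (Cotter et al., 2019) and attain optimal or nearly optimal rates in other problems (Gibbs and Tibshirani, 2025; Mathiasen et al., 2026). Blanc (2026) uses randomized hypotheses against adversarial noise. Our data are uncorrupted, and both sides of our comparison output one deterministic rule. We know of no earlier i.i.d. learning problem that is learnable by randomized algorithms only.

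Our general lower bound adapts the backward induction in Shelah's (1988) cube lemma. Related Ramsey and free-set arguments appear in Haramaty and Sudan (2016), Alon et al. (2019) and Ben-David et al. (2019). The bound for continuous learners uses the Borsuk–Ulam method for products of spheres (Fadell and Husseini, 1988; Ramos, 1996). The positive result combines the randomness extraction of Elias (1972) with the sampling argument of Newman (1991).

### 1.3 Organization of the Article

Section 2 fixes the model and the notion of a deterministic learner. Section 3 states the results, and Section 4 discusses their scope. Appendix A states four lemmas. All proofs are in Appendix B.

## 2 Preliminaries

### 2.1 Problem Setup

The sample $Z_{1:n}$ consists of i.i.d. copies of $Z=(X,A,R)$. Here $X$ lies in a Borel set $\mathcal X\subset\mathbb R^p$, the treatment is $A\in\{-1,1\}$, and $R\in[0,1]$ is a proxy for a latent reward $R^*\in[0,1]$.

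**Assumption 1 (Identification and certificate).** Consistency and ignorability hold, and the known propensity satisfies $\pi(a\mid x)\ge\varepsilon>0$. A known function $U\ge 0$ satisfies $R^*\ge R-U(X,A,R)$.

The latent value of a rule $d:\mathcal X\to\{-1,1\}$ has the form

$$V^*(d)=a_0+\mathbb E\big[\tau^*(X)\mathbf 1\{d(X)=1\}\big],\qquad a_0\in[0,1],\quad |\tau^*|\le1. \tag{1}$$

With $\underline R=(R-U)_+$, the estimate

$$\hat V_n(d)=\frac1n\sum_{i=1}^n\frac{\underline R_i\mathbf 1\{A_i=d(X_i)\}}{\pi(A_i\mid X_i)}$$

has expectation at most $V^*(d)$. A *balanced trial* is a model in which $A$ is a fair coin independent of $X$, $R=R^*$ and $U=0$. All our lower bounds use balanced trials.

The letter $C$ denotes a universal constant that may change between occurrences. Put $\mathrm{tow}(0)=1$, $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$ and $\log^*t=\min\{k:\mathrm{tow}(k)\ge t\}$.

### 2.2 PAC-Bayes Certificates

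Let $\{d_\beta:\beta\in\mathcal B\}$ be a jointly Borel class of rules, indexed by a standard Borel space, and let $\Pi_0$ be a prior. The value and empirical value of $d_Q$ are averages over $\beta\sim Q$. For $\eta>0$, $\delta\in(0,1)$ and $K_\varepsilon=2/\varepsilon-1$, define

$$\mathrm{LCB}(Q)=\hat V_n(d_Q)-K_\varepsilon\Big\{\frac{\mathrm{KL}(Q\|\Pi_0)+\log(1/\delta)}{\eta n}+\frac\eta8\Big\}. \tag{2}$$

Theorem 3 of Ishikawa and Tamano (2026), specialized to zero nuisance functions, states that $V^*(d_Q)\ge\mathrm{LCB}(Q)$ for all $Q$ with probability at least $1-\delta$. The maximizer of (2) is the general Bayes posterior

$$\hat Q(\mathrm d\beta)\propto\exp\{\eta n\hat V_n(d_\beta)/K_\varepsilon\}\,\Pi_0(\mathrm d\beta).$$

We call $\hat L=\mathrm{LCB}(\hat Q)$ the *certificate*.

**Proposition 1 (A single draw keeps the certificate).** *If $\tilde\beta\sim\hat Q$ given the data, then $\mathbb P\{V^*(d_{\tilde\beta})<\hat L\}\le\delta$.*

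This is a standard disintegrated bound, proved in Appendix B.1 for completeness. It shows that deploying a single rule from the class costs nothing if that rule may be chosen at random.

### 2.3 Deterministic Learners

A *deterministic learner* is any map $T$ from samples to $\mathcal B$. A *learner with an $r$-bit seed* also receives a string in $\{0,1\}^r$. There is no computational restriction. Every summary $T(Q)$ or $T(Q,Z_{1:n})$ of a data-dependent posterior is a deterministic learner, provided that it returns a rule in the class.

## 3 Main Results

### 3.1 The Factor-Two Barrier

Consider linear rules $d_\beta(x)=\operatorname{sgn}(\beta_0+w^\top x)$ on $\mathbb R^p$, with $\beta=(\beta_0,w)$, $\operatorname{sgn}(0)=1$ and $\Pi_0=N(0,I_{p+1})$. For $\zeta\in(0,1/16]$, put

$$b=\sqrt{6\log(1/\zeta)},\qquad Q_\zeta=N\big((b,0,\dots,0),I_{p+1}\big).$$

Then $\mathrm{KL}(Q_\zeta\|\Pi_0)=3\log(1/\zeta)$ in every dimension. We use balanced trials with the fixed outcome model

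$$R=\mathbf 1\{A=y(X)\},\qquad y(x)=\begin{cases}1,&\|x\|\le2,\\-1,&\|x\|>2.\end{cases} \tag{3}$$

Only the covariate law is unknown, and $1-V^*(d)$ is the classification error of $d$.

**Theorem 2 (No deterministic learner keeps the certificate).** *Let $n\ge1$, $r\ge0$ and $\log^*p\ge Cn/\zeta+\log^*(r+1)$. For every learner $T$ with an $r$-bit seed that outputs linear rules, there is a covariate law for which the following hold in model (3).*

*(i) For every seed, $V^*(d_T)\le1/2+\zeta$ almost surely.*

*(ii) $V^*(d_{Q_\zeta})\ge3/4-\zeta$. For $\eta=n^{-1/2}$, with probability at least $1-\delta$,*

$$\hat L\ge\frac34-\zeta-\frac{C\log\{1/(\zeta\delta)\}}{\sqrt n}.$$

*If $T$ is Borel and $Cn/\zeta$ is replaced by $Cn^2/\zeta$, the covariate law can be chosen to have a Lebesgue density, with (i) holding in expectation.*

The proof is in Appendix B.2. Take $r=0$ and $\zeta=n^{-1/2}$ with $n$ large. The derandomization regret of the PROWL posterior is then at least $1/4-o(1)$ with probability tending to one, whichever summary is used.

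**Remark 1 (The factor two is exact).** At every $x$, a Gaussian posterior agrees with its mean rule with probability at least $1/2$. The error of the mean rule is therefore at most twice the Gibbs error. Maximizing (2) over Gaussian posteriors and reporting the mean gives a deterministic learner with this factor, plus a remainder depending only on $n$, $\delta$ and the divergence. In Theorem 2 the learner's error is at least $1/2-\zeta$ and the Gibbs error is at most $1/4+\zeta$, while the divergence does not depend on $n$. No factor below two is therefore possible with a vanishing, dimension-free remainder.

### 3.2 Continuous Learners

A much smaller dimension defeats the summaries used in practice. Say that a learner of linear rules has *$L$ continuous branches* if the following holds. For each value of $(A_i,R_i)_{i\le n}$, there are $L$ continuous maps $(\mathbb R^p)^n\to\mathbb R^p$ whose values at $X_{1:n}$ span a subspace containing the output slope $w$. The intercept and the coefficients in this span may be chosen arbitrarily, even at random.

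The mean of $\hat Q$ has one branch, by dominated convergence. Any method whose slope lies in the span of the observed covariates has $n$ branches. This includes the mode of a hinge posterior under a Gaussian prior. A library of $L'$ fixed particles adds $L'$ branches.

**Theorem 3 (Exponential dimension suffices).** *Let $n\ge2$ and $\log p\ge16n$. For every learner $T$ with at most $\sqrt p$ continuous branches, there is a balanced trial in which*

$$V^*(d_{Q_{1/16}})-\mathbb E V^*(d_T)\ge2^{-11}\min\Big\{1,\frac{\log p}{n\log n}\Big\}.$$

The proof is in Appendix B.3. The scale $n\log n$ is the order of the number of bits in a permutation of the sample. The next result uses exactly those bits.

### 3.3 Derandomization by the Order of the Sample

Write $D_x=\{\beta:d_\beta(x)=1\}$.

**Assumption 2 (Dual dimension).** There is a countable family $\mathcal D$ of Borel subsets of $\mathcal B$, with VC dimension at most $v\ge1$, such that each $D_x$ is the pointwise limit of a sequence in $\mathcal D$.

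Linear rules satisfy this with $v=p+2$, by taking the affine half-spaces with rational coefficients. Put $\omega_n=(n+1)(1-\varepsilon)^n$, and let $k$ be the least positive integer with $k!\ge vn^2$.

The learner is as follows. If the observations have $W$ distinct orderings, it computes a list of $W$ rules from the unordered sample. It returns the entry indexed by the rank of the observed ordering.

**Theorem 4 (Order derandomization).** *Suppose that Assumption 2 holds. Let $Q$ be a posterior that is a Borel, permutation-invariant function of the sample, and let $\gamma>0$. There is a Borel deterministic learner $T$ with the following properties in every model satisfying Assumption 1.*

*(i) The derandomization regret satisfies*

$$\big|\mathbb E V^*(d_Q)-\mathbb E V^*(d_T)\big|\le C\min\Big\{\sqrt{v\omega_n},\ \frac kn+\sqrt{\omega_n\log(2n)}\Big\}.$$

*(ii) If $Q=\hat Q$, then $\mathbb P\{V^*(d_T)<\hat L-\gamma\}\le\delta+C\gamma^{-1}\sqrt{v\omega_n}$.*

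The proof is in Appendix B.4. For linear rules with $\log p\le\varepsilon n/2$, the PROWL certificate thus transfers to a deterministic learner with exponentially small losses and no sample splitting.

For linear rules in balanced trials, Theorems 2–4 bound the worst-case derandomization regret of $Q_{1/16}$ as follows.

| Dimension | Attainable | Unavoidable |
|---|---|---|
| $\log p\le n/4$ | $Ce^{-n/8}$ | – |
| $16n\le\log p\le n\log n$ | $C\log p/(n\log n)$ | $2^{-11}\log p/(n\log n)$, for at most $\sqrt p$ continuous branches |
| $\log^*p\ge Cn$ | – | $1/8$, for every deterministic learner |

**Remark 2 (Leaving the class).** Let $j$ be the rank of the observed ordering, and treat $x$ when $Q(D_x)\ge j/W$. Averaged over $j$, this reproduces $Q(D_x)$ to within $1/W$. Its expected derandomization regret is at most $\mathbb EW^{-1}\le\omega_n$, by (5) below, in every dimension. The obstruction therefore comes from requiring both a deterministic procedure and a rule in the class.

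### 3.4 General Policy Classes and Learnability

For a class $\mathcal H$ of rules, define

$$\mathfrak D_n(\mathcal H)=\sup_Q\ \inf_T\ \sup_{\mathbb P}\ \{V^*(d_Q)-\mathbb EV^*(d_T)\}.$$

Here $Q$ is a finitely supported distribution on $\mathcal H$, and $T$ is a Borel deterministic learner with values in the support of $Q$. The last supremum is over models satisfying Assumption 1.

**Theorem 5 (Zero–one law).** *If $\mathcal H$ has VC dimension $h<\infty$, then $\mathfrak D_n(\mathcal H)\le C\sqrt{2^h\omega_n}$. Otherwise $\mathfrak D_n(\mathcal H)=1$ for every $n$.*

The proof is in Appendix B.5. Derandomization is thus possible for all posteriors precisely on the classes where uniform convergence already holds.

The last result concerns regret against the best rule in the class. Consider the countable covariate space

$$\mathcal X_0=\{(j,B):j\ge1,\ B\subset[4^j],\ |B|=2^j\},\qquad [M]=\{1,\dots,M\}.$$

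Let $\mathcal B_0$ consist of the sequences with $\beta_j\in[4^j]$ and $\beta_j=1$ for all large $j$. The rule $d_\beta$ treats $(j,B)$ unless $\beta_j\in B$. In the balanced trial with $R=\mathbf 1\{A=1\}$, its value is one minus its expected loss $\mathbf 1\{\beta_j\in B\}$.

**Theorem 6 (Learnability depends on randomness).** *For every $n$, there is a randomized learner with values in $\mathcal B_0$ such that, for every covariate law on $\mathcal X_0$,*

$$\sup_{\beta\in\mathcal B_0}V^*(d_\beta)-\mathbb EV^*(d_{\hat\beta})\le\frac{30}{\sqrt n}.$$

*For every $n$ and $r$, every learner with an $r$-bit seed and values in $\mathcal B_0$ has worst-case regret one.*

*There is also a countable multiclass hypothesis class that is properly PAC learnable in the realizable case by a randomized algorithm, and by no deterministic algorithm.*

The proof is in Appendix B.6. Randomized and deterministic learnability therefore differ in the general learning setting of Shalev-Shwartz et al. (2010), even for a zero–one loss on countable spaces.

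## 4 Discussion

Randomness is a statistical resource in PAC-Bayesian policy learning. A posterior draw is, with high probability, typical for covariate values that the trial has not seen. A deterministic learner must extract this property from the sample, and the covariate law can be arranged to prevent that. In practice, one can draw a rule once with fresh randomness and then keep it fixed. A dimension-free bound on the derandomization regret of a mean or mode must involve something further, such as a margin.

The lower bounds are worst-case statements in very high dimension. They do not predict poor performance with a few dozen covariates, where Theorem 4 applies. That theorem proves existence and makes no claim of computational efficiency.

One quantitative question remains open. For unrestricted deterministic learners, our results place the sample size needed for a small constant regret between order $\log^*p$ and order $\log p/\log\log p$. Theorem 3 shows that the upper end cannot be improved by learners with at most $\sqrt p$ continuous branches. We do not know whether other learners can improve it. For the particular covariates used in Theorem 2, the question is closely related to the unresolved growth rate in Shelah's cube lemma (Conlon et al., 2015).

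## References

- Alon, N., Livni, R., Malliaris, M. and Moran, S. (2019). Private PAC learning implies finite Littlestone dimension. *STOC*.
- Assouad, P. (1983). Densité et dimension. *Ann. Inst. Fourier* 33.
- Ben-David, S., Hrubeš, P., Moran, S., Shpilka, A. and Yehudayoff, A. (2019). Learnability can be undecidable. *Nat. Mach. Intell.* 1.
- Biggs, F. and Guedj, B. (2022). On margins and derandomisation in PAC-Bayes. *AISTATS*.
- Blanc, G. (2026). Robust learning with optimal error. arXiv:2604.02555.
- Blanchard, G. and Fleuret, F. (2007). Occam's hammer. *COLT*.
- Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS.
- Conlon, D., Fox, J., Lee, C. and Sudakov, B. (2015). On the grid Ramsey problem and related questions. *Int. Math. Res. Not.*
- Cotter, A., Gupta, M. and Narasimhan, H. (2019). On making stochastic classifiers deterministic. *NeurIPS*.
- Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* 22.
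- Eggleton, R., Erdős, P. and Skilton, D. (1985). Colouring the real line. *J. Combin. Theory B* 39.
- Elias, P. (1972). The efficient construction of an unbiased random sequence. *Ann. Math. Statist.* 43.
- Fadell, E. and Husseini, S. (1988). An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory Dynam. Systems* 8.
- Feinberg, E. and Piunovskiy, A. (2006). On the Dvoretzky–Wald–Wolfowitz theorem on nonrandomized statistical decisions. *Theory Probab. Appl.* 50.
- Germain, P., Lacasse, A., Laviolette, F., Marchand, M. and Roy, J.-F. (2015). Risk bounds for the majority vote. *JMLR* 16.
- Gibbs, I. and Tibshirani, R. J. (2025). Sample-efficient omniprediction for proper losses. arXiv:2510.12769.
- Haramaty, E. and Sudan, M. (2016). Deterministic compression with uncertain priors. *Algorithmica* 76.
- Haussler, D., Kearns, M., Littlestone, N. and Warmuth, M. (1991). Equivalence of models for polynomial learnability. *Inform. Comput.* 95.
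- Herceg, D. (2026). PAC-Bayesian certificates for quadratic closed-loop control. arXiv:2606.28281.
- Ishikawa, Y. and Tamano, S. (2026). PAC-Bayesian reward-certified outcome weighted learning. arXiv:2604.01946.
- Kechris, A. (1995). *Classical Descriptive Set Theory*. Springer.
- Kitagawa, T. and Tetenov, A. (2018). Who should be treated? *Econometrica* 86.
- Langford, J. and Shawe-Taylor, J. (2002). PAC-Bayes & margins. *NIPS*.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Livni, R. and Moran, S. (2020). A limitation of the PAC-Bayes framework. *NeurIPS*.
- Mathiasen, M. E., Qian, J. and Zhivotovskiy, N. (2026). An optimal agnostic PAC algorithm. arXiv:2608.06363.
- McAllester, D. (1998). Some PAC-Bayesian theorems. *COLT*.
- Milnor, J. and Stasheff, J. (1974). *Characteristic Classes*. Princeton.
- Newman, I. (1991). Private vs. common random bits in communication complexity. *Inform. Process. Lett.* 39.
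- Ramos, E. (1996). Equipartition of mass distributions by hyperplanes. *Discrete Comput. Geom.* 15.
- Shalev-Shwartz, S., Shamir, O., Srebro, N. and Sridharan, K. (2010). Learnability, stability and uniform convergence. *JMLR* 11.
- Shelah, S. (1988). Primitive recursive bounds for van der Waerden numbers. *J. Amer. Math. Soc.* 1.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Viallard, P., Germain, P., Habrard, A. and Morvant, E. (2024). A general framework for the practical disintegration of PAC-Bayesian bounds. *Mach. Learn.* 113.
- Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. (2012). Estimating individualized treatment rules using outcome weighted learning. *JASA* 107.

## Appendix A Additional Theory

### A.1 Evasive Families

A *stratum* is a balanced trial $G$ in which $Z$ has finite support. Write $V_G(\beta)$ for the value of $d_\beta$ under $G$. A family of strata is *$(K,c)$-evasive* if, for any $K$ rules, it contains a stratum on which all $K$ have value at most $c$.

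**Lemma 7 (Simultaneous evasion).** *Fix integers $n,m,s\ge1$ and $r\ge0$, a level $c\in[0,1]$, and an integer-valued function $N$. Define recursively*

$$t_i=s\Big(m+\sum_{j<i}N(K_j)\Big),\qquad K_i=2^rt_i^{\,n}. \tag{4}$$

*For each $i\le m$, let $\mathcal A_i$ be a $(K_i,c)$-evasive family of at most $N(K_i)$ strata, each with at most $s$ support points.*

*For every learner $T$ with an $r$-bit seed, there are $G_i\in\mathcal A_i$ such that $V_{G_i}(T)\le c$ whenever all $n$ observations lie in $\bigcup_{j\ne i}\operatorname{supp}G_j$. Under the mixture $m^{-1}\sum_iG_i$, every possible output of $T$ has value at most $c+(1-c)n/m$.*

The proof is in Appendix B.7. The lemma resolves a circularity: each stratum must defeat outputs that depend on all the other strata.

**Lemma 8 (Evading linear rules).** *Let $\Lambda\ge2$ be an integer, and let $e_1,\dots,e_M\in\mathbb R^p$ with $M>(\Lambda+1)^K$. For any $K$ linear rules, there are $k<l$ such that each rule assigns the same treatment to $e_k-e_l$ and $\Lambda(e_k-e_l)$.*

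The proof, in Appendix B.8, uses a periodic colouring of the line as in Eggleton et al. (1985).

### A.2 Simultaneous Orthogonality

**Lemma 9.** *Let $\mathbb S\subset\mathbb R^p$ be a sphere centred at the origin. For $i\le m$ and $l\le K$, let $g_{il}:\mathbb S^m\to\mathbb R^p$ be continuous and independent of its $i$th argument. If $m2^{m-1}K<p$, there is $u\in\mathbb S^m$ with $g_{il}(u)^\top u_i=0$ for all $i$ and $l$.*

The proof is in Appendix B.9. For continuous learners, this lemma replaces the recursion (4) by a count of equations.

### A.3 Lists That Represent a Posterior

Under Assumption 2, let $\mathcal F$ be the countable class of finite sums $a+\sum_lc_l\mathbf 1_{D_l}$ with $D_l\in\mathcal D$ and rational coefficients satisfying $|a|\le2$ and $\sum_l|c_l|\le1$. For a 1-Lipschitz function $\psi$ with $\psi(0)=0$, put

$$\Delta_\psi(Q,Q')=\sup_{f\in\mathcal F}\Big|\int\psi\circ f\,\mathrm d(Q-Q')\Big|.$$

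**Lemma 10.** *If $Q_W$ is the empirical law of $W$ independent draws from $Q$, then $\mathbb E\Delta_\psi(Q,Q_W)\le C\sqrt{v/W}$. Moreover, in every model, for all $Q,Q'$ and $t\in[0,1]$,*

$$\Big|\int\psi\{V^*(d_\beta)-t\}\,(Q-Q')(\mathrm d\beta)\Big|\le\Delta_\psi(Q,Q').$$

The proof is in Appendix B.10. One list therefore serves all data-generating laws at once.

## Appendix B Proofs

### B.1 Proof of Proposition 1

Put $\lambda=\eta n/K_\varepsilon$ and $F=\lambda^{-1}\log\int e^{\lambda\hat V_n(d_\beta)}\Pi_0(\mathrm d\beta)$. Then $\mathrm d\hat Q/\mathrm d\Pi_0=e^{\lambda\{\hat V_n(d_\beta)-F\}}$, and substitution in (2) gives

$$\hat L=F-\{\log(1/\delta)+n\eta^2/8\}/\lambda.$$

The summands of $\hat V_n$ lie in an interval of length at most $K_\varepsilon$. By Fubini's theorem and Hoeffding's lemma,

$$\mathbb E\,e^{\lambda\{F-V^*(d_{\tilde\beta})\}}=\int\mathbb E\,e^{\lambda\{\hat V_n(d_\beta)-V^*(d_\beta)\}}\,\Pi_0(\mathrm d\beta)\le e^{n\eta^2/8}.$$

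Markov's inequality gives the claim. ∎

### B.2 Proof of Theorem 2

*The strata.* Put $\Lambda=\lceil b/\zeta\rceil\ge2$. For $\|u\|=\sqrt2$, let $G_u$ be model (3) with $X$ uniform on $\{u,\Lambda u\}$. It has four support points. Since $y(u)=1$ and $y(\Lambda u)=-1$, a rule that treats these two covariates alike has value exactly $1/2$ under $G_u$.

The Gibbs policy $d_{Q_\zeta}$ treats $x$ with probability $\Phi(b/\sqrt{1+\|x\|^2})$, where $\Phi$ is the standard normal distribution function. We have

$$\Phi(b/\sqrt3)\ge1-\tfrac12e^{-b^2/6}=1-\tfrac\zeta2,\qquad \Phi\big(-b/\sqrt{1+2\Lambda^2}\big)\ge\tfrac12-\tfrac\zeta2.$$

Its value under every $G_u$ is therefore at least $3/4-\zeta/2$.

*Part (i).* Take $(\Lambda+1)^K+1$ standard basis vectors. By Lemma 8, the strata $G_{e_k-e_l}$ with $k<l$ form a $(K,1/2)$-evasive family. Both the number of strata and the number of coordinates used are at most $N(K)=(\Lambda+1)^{2K}$.

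Apply Lemma 7 with $s=4$ and $m=\lceil n/\zeta\rceil$, placing the $m$ families on disjoint sets of coordinates. Under the resulting mixture, every output has value at most $1/2+n/(2m)\le1/2+\zeta$.

*The dimension.* The construction uses at most $t_{m+1}$ coordinates, where

$$t_1=4m,\qquad t_{i+1}=t_i+4(\Lambda+1)^{2^{r+1}t_i^n}.$$

Let $t_*=\max\{4m,r+1,\Lambda+1,5\}$. If $t\ge\max\{t_i,t_*\}$, then

$$t_{i+1}\le t+4t^{(2t)^t}\le t^{(2t)^t+1}\le2^{2^{2^t}}.$$

The last step uses $(t+1)\log_2(2t)\le2^t$ for $t\ge5$. Hence $t_{m+1}\le\mathrm{tow}(3m+\log^*t_*)$. This is at most $p$ under the stated condition.

*Part (ii).* The bound on $V^*(d_{Q_\zeta})$ follows by averaging over strata. Since $K_\varepsilon=3$ and $\hat Q$ maximizes (2),

$$\hat L\ge\hat V_n(d_{Q_\zeta})-\frac{3\{3\log(1/\zeta)+\log(1/\delta)+1/8\}}{\sqrt n}.$$

The first term is an average of i.i.d. variables in $[0,2]$ with mean $V^*(d_{Q_\zeta})$. By Hoeffding's inequality it is at least $V^*(d_{Q_\zeta})-\sqrt{2\log(1/\delta)/n}$ with probability at least $1-\delta$.

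*Covariates with a density.* Now take $m=\lceil2n^2/\zeta\rceil$. Fix a seed and a value of $(A_i,R_i)_{i\le n}$ with binary rewards; there are finitely many such choices. The treatment that $T$, trained on $x_1,\dots,x_n$, assigns to $x_{n+1}$ is a bounded Borel function on $\mathbb R^{p(n+1)}$. Almost every point is a Lebesgue point of all these functions.

Perturb the basis vectors independently and uniformly in small balls. For a small enough radius, the labels $y$ are unchanged and every stratum has Gibbs value at least $3/4-3\zeta/4$. Any $n+1$ covariates taken from distinct families now have a joint density. We may therefore fix a perturbation for which all these finitely many tuples are Lebesgue points. Lemma 8 applies to the perturbed vectors, so Lemma 7 again supplies $G_1,\dots,G_m$.

The $n$ training patients and one test patient come from distinct strata except with probability at most $n^2/m\le\zeta/2$. Given that they do, the test patient receives the correct treatment with probability at most $1/2$.

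Finally, add to each covariate independent noise, uniform on a ball of radius $\sigma$. The covariate law now has a density. By the Lebesgue-point property, the conditional probability above converges to its noiseless value as $\sigma\to0$. The Gibbs value also converges. For small $\sigma$, we obtain $\mathbb EV^*(d_T)\le1/2+\zeta$, and (ii) follows as before. ∎

### B.3 Proof of Theorem 3

Use the strata $G_u$ of Appendix B.2 with $\zeta=1/16$, and let $\mathbb S$ be the sphere of radius $\sqrt2$. Put

$$m=\min\Big\{n,\Big\lfloor\frac{\log p}{16\log n}\Big\rfloor\Big\}\ge1,\qquad\rho=\frac m{4n}.$$

For $u\in\mathbb S^m$, consider the balanced trial that gives mass $\rho/m$ to each $G_{u_i}$ and otherwise has $X=0$ and $R=0$. Its Gibbs value is at least $11\rho/16$.

A *pattern* records, for each observation, its treatment and whether its covariate is $0$, $u_i$ or $\Lambda u_i$, together with the index $i$. A pattern determines the rewards and makes the covariates continuous functions of $u$. There are at most $4^n(2m)^m$ patterns with at most $m$ nonzero covariates.

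For each $i$, evaluate every branch of $T$ on every such pattern that does not use index $i$. This gives at most $K=4^n(2m)^m\lfloor\sqrt p\rfloor$ continuous maps that do not depend on $u_i$. Moreover,

$$m2^{m-1}K\le4^n(8n)^m\sqrt p\le4^nn^{4m}\sqrt p<p,$$

because $4^n<p^{1/4}$ and $n^{4m}\le p^{1/4}$. Choose $u$ by Lemma 9.

Let $J$ be the number of nonzero covariates in the sample. If $J\le m$, the output slope is orthogonal to each $u_i$ whose index was not sampled. The output has value $1/2$ on those strata, so

$$V^*(d_T)\le\rho\Big(\frac12+\frac J{2m}\Big).$$

This also holds when $J>m$, because no rule has value above $\rho$. Since $\mathbb EJ=m/4$, we get $\mathbb EV^*(d_T)\le5\rho/8$. The gap is at least $\rho/16=m/(64n)$. The result follows from $m\ge\min\{n,\log p/(32\log n)\}$. ∎

### B.4 Proof of Theorem 4

*The number of orderings.* Given the unordered sample, its $W$ distinct orderings are equally likely. If $n_1$ patients are treated, then $W\ge\binom n{n_1}$. With $\bar\pi=\mathbb P(A=1)\in[\varepsilon,1-\varepsilon]$,

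$$\mathbb EW^{-1}\le\sum_{j=0}^n\bar\pi^j(1-\bar\pi)^{n-j}\le\omega_n,\qquad\mathbb EW^{-1/2}\le\sqrt{\omega_n}. \tag{5}$$

*The list.* Put $\psi_\gamma(t)=\min\{\gamma,(-t)_+\}$. Draw $W$ rules independently from $Q$, with empirical law $Q'$. Lemma 10 and Hoeffding's maximal inequality bound the expectations of the three quantities below. By Markov's inequality, with probability at least $1/4$,

$$\Delta_{\mathrm{id}}(Q,Q')\le C\sqrt{\frac vW},\quad\Delta_{\psi_\gamma}(Q,Q')\le C\sqrt{\frac vW},\quad\max_{i\le n}|(Q-Q')(D_{X_i})|\le C\sqrt{\frac{\log(2n)}W}. \tag{6}$$

These conditions are Borel in the sorted sample and the list. A Borel set whose sections have positive measure under a Borel kernel admits a Borel selector (Kechris, 1995, Corollary 18.7). Applying this for each value of $W$, fix a list satisfying (6) as a Borel function of the sorted sample.

Let $T$ return the entry indexed by the lexicographic rank of the observed ordering. Then $T$ is deterministic, and its law given the unordered sample is $Q'$.

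*Part (i).* Write $E=|V^*(d_Q)-V^*(d_{Q'})|$. It suffices to bound $\mathbb EE$. By Lemma 10 and (6), $E\le C\sqrt{v/W}$. The first bound now follows from (5).

Let $N_n$ be the number of distinct observed covariates, and let $\mu=\mathbb P_X(\mathcal X\setminus\{X_1,\dots,X_n\})$. If $N_n\ge k$, then $W\ge k!\ge vn^2$, so $E\le C/n$. In every case, (1) and the last inequality in (6) give

$$E\le\mu+C\sqrt{\log(2n)/W}.$$

For an independent covariate $X_{n+1}$, exchangeability yields

$$\mathbb E[\mu\mathbf 1\{N_n<k\}]=\mathbb P\{X_{n+1}\text{ occurs once in }X_{1:n+1},\ N_{n+1}\le k\}\le\frac k{n+1}.$$

Together with (5), these estimates give the second bound.

*Part (ii).* Both $\hat Q$ and $\hat L$ are functions of the unordered sample. Since $\mathbf 1\{t<-\gamma\}\le\psi_\gamma(t)/\gamma\le\mathbf 1\{t<0\}$, Lemma 10 and (6) give, for $\hat L\in[0,1]$,

$$Q'\{V^*(d_\beta)<\hat L-\gamma\}\le\hat Q\{V^*(d_\beta)<\hat L\}+C\gamma^{-1}\sqrt{v/W}.$$

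The inequality is trivial when $\hat L\notin[0,1]$. Take expectations and apply Proposition 1 and (5). ∎

### B.5 Proof of Theorem 5

Suppose that $h<\infty$, and take $\mathcal B$ to be the finite support of $Q$. The family $\{D_x\}$ is finite, and its VC dimension is less than $2^{h+1}$ (Assouad, 1983). Theorem 4(i) gives the upper bound.

Suppose that the VC dimension is infinite. Fix an integer $q\ge2$, and define $K_1,\dots,K_m$ by (4) with $m=qn$, $s=2$, $r=0$ and $N(K)=2^{qK}$. Put $M=q\prod_iK_i$.

Choose $2^M$ shattered points $x_B$, indexed by the subsets $B\subset[M]$. There are rules $d_1,\dots,d_M\in\mathcal H$ with $d_l(x_B)=-1$ exactly when $l\in B$. Let $Q$ be uniform on these rules. Let $G_B$ be the stratum with $X=x_B$ and $R=\mathbf 1\{A=1\}$.

For each $i$, partition $[M]$ into $qK_i$ equal blocks. Let $\mathcal A_i$ consist of the strata $G_B$ for which $B$ is a union of $K_i$ blocks. Any $K_i$ indices lie in such a union, so $\mathcal A_i$ is $(K_i,0)$-evasive for these $M$ rules. It has at most $N(K_i)$ members, and $d_Q$ has value $1-1/q$ on each.

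By Lemma 7, every learner has value at most $n/m=1/q$ under some mixture of these strata. Thus $\mathfrak D_n(\mathcal H)\ge1-2/q$ for every $q$. The reverse bound $\mathfrak D_n(\mathcal H)\le1$ is immediate. ∎

### B.6 Proof of Theorem 6

*Randomized learner.* Call $j$ the level of $(j,B)$, and put $j_0=\lfloor\log_2n\rfloor$. Let $\ell_j(a)$ be the probability that $X$ has level $j$ and its set contains $a$, and let $\hat\ell_j(a)$ be the empirical version. The risk of $\beta$ is

$$\ell(\beta)=1-V^*(d_\beta)=\sum_j\ell_j(\beta_j).$$

For $j\le j_0$, choose $\hat\beta_j$ to minimize $\hat\ell_j$. For higher levels up to the largest observed level, draw $\hat\beta_j$ uniformly. Set the remaining coordinates to one.

The average of $\ell_j(a)$ over $a$ equals $2^{-j}$ times the probability of level $j$. The uniformly drawn coordinates therefore contribute at most $2^{-j_0-1}\le1/n$ to the expected risk. By exchangeability, the levels above the largest observed one have expected mass at most $1/(n+1)$.

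For $j\le j_0$, put $\ell_j^*=\min_a\ell_j(a)\le2^{-j}$ and $\lambda=\sqrt{2^j/n}\le1$. The Bernoulli moment generating function gives

$$\mathbb E\exp\big[\lambda n\{(1-\lambda/2)\ell_j(a)-\hat\ell_j(a)\}\big]\le1.$$

Sum over the $4^j$ values of $a$, apply Jensen's inequality, and use $\mathbb E\hat\ell_j(\hat\beta_j)\le\ell_j^*$. This gives

$$(1-\lambda/2)\,\mathbb E\ell_j(\hat\beta_j)\le\ell_j^*+\frac{j\log4}{\lambda n}.$$

Since $(1-\lambda/2)^{-1}\le1+\lambda\le2$,

$$\mathbb E\ell_j(\hat\beta_j)-\ell_j^*\le\frac{2^{-j/2}(1+3j)}{\sqrt n}.$$

Finally, $\sum_{j\ge1}2^{-j/2}(1+3j)<28$ and $\inf_\beta\ell(\beta)\ge\sum_{j\le j_0}\ell_j^*$. The regret is at most $28/\sqrt n+2/n\le30/\sqrt n$.

*Learners with a finite seed.* For $K\ge2$, put $j=\lceil\log_2K\rceil$. The strata with $X=(j,B)$ form a $(K,0)$-evasive family of size $N(K)=\binom{4^j}{2^j}$, because the $j$th coordinates of any $K$ rules fit in one set $B$.

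For any $m$, Lemma 7 with $s=2$ gives a uniform law on points $(j_i,B_i)$, $i\le m$, under which the learner has value at most $n/m$. The levels $j_i$ are distinct, since $K_{i+1}>N(K_i)\ge2^{j_i}$. Some $\beta\in\mathcal B_0$ therefore has $\beta_{j_i}\notin B_i$ for all $i$, and it has value one. Let $m\to\infty$.

*Multiclass learning.* Define $h_\beta(j,B)=0$ if $\beta_j\notin B$, and let $h_\beta(j,B)$ be the label $\beta$ otherwise. The hard laws above are realizable with all labels zero, so no deterministic proper learner succeeds.

A randomized learner returns $h_\beta$ if it sees a nonzero label $\beta$, and otherwise runs the learner above. Let $h_{\beta^*}$ be the target and put $\alpha=\ell(\beta^*)$. The error is zero if a nonzero label appears, and at most $\ell(\hat\beta)+\alpha$ otherwise. Since $\inf\ell\le\alpha$, its expectation is at most

$$\mathbb E\{\ell(\hat\beta)-\inf\ell\}+2\alpha(1-\alpha)^n\le\frac{31}{\sqrt n}.$$

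Markov's inequality gives PAC learnability. ∎

### B.7 Proof of Lemma 7

Choose the strata in the order $G_m,G_{m-1},\dots,G_1$. At step $i$, let $\mathcal Z_i$ be the union of the supports of the chosen strata $G_{i+1},\dots,G_m$ and of *all* members of $\mathcal A_1,\dots,\mathcal A_{i-1}$. Then $|\mathcal Z_i|\le t_i$. The learner has at most $K_i$ distinct outputs on $\mathcal Z_i^n\times\{0,1\}^r$. Choose $G_i\in\mathcal A_i$ on which all of them have value at most $c$.

Whatever is chosen afterwards, $\operatorname{supp}G_j\subset\mathcal Z_i$ for every $j\ne i$. This proves the first claim.

A sample from the mixture lies in the supports of at most $n$ of the strata. The output has value at most $c$ on each remaining stratum, and at most one on those $n$. Averaging proves the second claim. ∎

### B.8 Proof of Lemma 8

A rule with $\beta_0=0$ is invariant under positive scaling of $x$, so it imposes no constraint. For each other rule $(\beta_0,w)$, put $g_k=\Lambda w^\top e_k/|\beta_0|$, and colour $k$ by $\lfloor g_k\rfloor\bmod(\Lambda+1)$.

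There are at most $(\Lambda+1)^K$ colour vectors, so two indices $k<l$ share one. Put $u=e_k-e_l$. For each rule, one of two cases occurs.

- If $\lfloor g_k\rfloor=\lfloor g_l\rfloor$, then $\Lambda|w^\top u|<|\beta_0|$. Both $u$ and $\Lambda u$ receive $\operatorname{sgn}\beta_0$.
- Otherwise $|g_k-g_l|>\Lambda$, so $|w^\top u|>|\beta_0|$. Both receive $\operatorname{sgn}(w^\top u)$. ∎

### B.9 Proof of Lemma 9

Put $\phi_{il}(u)=g_{il}(u)^\top u_i$. For $\sigma\in\{-1,1\}^m$ and $J\subset[m]$, write $\sigma u=(\sigma_1u_1,\dots,\sigma_mu_m)$ and $\chi_J(\sigma)=\prod_{j\in J}\sigma_j$. Define

$$\phi_{ilJ}(u)=2^{-m}\sum_\sigma\chi_J(\sigma)\phi_{il}(\sigma u).$$

Then $\phi_{il}=\sum_J\phi_{ilJ}$ and $\phi_{ilJ}(\sigma u)=\chi_J(\sigma)\phi_{ilJ}(u)$. Since $\phi_{il}$ is odd in $u_i$, we have $\phi_{ilJ}=0$ unless $i\in J$. It suffices to find a common zero of the remaining $M=m2^{m-1}K$ functions.

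Let $\xi_j$ be the tautological line bundle pulled back from the $j$th factor of $(\mathbb{RP}^{p-1})^m$. Each $\phi_{ilJ}$ defines a continuous section of $\bigotimes_{j\in J}\xi_j$. The direct sum of these $M$ line bundles has top Stiefel–Whitney class

$$\prod_{i,l}\ \prod_{J\ni i}\ \sum_{j\in J}z_j\quad\text{in}\quad H^*\big((\mathbb{RP}^{p-1})^m;\mathbb F_2\big)=\mathbb F_2[z_1,\dots,z_m]/(z_1^p,\dots,z_m^p).$$

As a product of nonzero linear forms, this is a nonzero homogeneous polynomial of degree $M$. Because $M<p$, it remains nonzero in the quotient. A vector bundle with a nowhere-zero section has zero top Stiefel–Whitney class (Milnor and Stasheff, 1974, §4). The $M$ sections therefore have a common zero. ∎

### B.10 Proof of Lemma 10

Let $\epsilon_1,\dots,\epsilon_W$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$\mathbb E\Delta_\psi(Q,Q_W)\le4\,\mathbb E\sup_{f\in\mathcal F}\Big|\frac1W\sum_j\epsilon_jf(\beta_j)\Big|\le\frac8{\sqrt W}+4\,\mathbb E\sup_{D\in\mathcal D}\Big|\frac1W\sum_j\epsilon_j\mathbf 1_D(\beta_j)\Big|.$$

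For a class of VC dimension at most $v$, the last expectation is at most $C\sqrt{v/W}$ (van der Vaart and Wellner, 1996, Theorem 2.6.4 and Corollary 2.2.8). This proves the first claim.

For the second, put $\bar Q=(Q+Q')/2$ and draw $x_1,\dots,x_l$ independently from $\mathbb P_X$. By (1), the function

$$a_0-t+\frac1l\sum_{i\le l}\tau^*(x_i)\mathbf 1_{D_{x_i}}$$

has expected squared $L^2(\bar Q)$ distance at most $1/l$ from $\beta\mapsto V^*(d_\beta)-t$. By Assumption 2 and dominated convergence, each such function is an $L^1(\bar Q)$ limit of members of $\mathcal F$. Hence so is $\beta\mapsto V^*(d_\beta)-t$. Since $\psi$ is Lipschitz, the bound by $\Delta_\psi(Q,Q')$ passes to the limit. ∎
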